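\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\begin{frontmatter}
\title{Tight Bounds for Sparse Locality Sensitive Hashing of Cosine Similarity, and an Exponential Gain from Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse projections speed up locality sensitive hashing (LSH) by letting each hash value read few input coordinates. We determine how few are possible for cosine similarity when the guarantee must hold for all unit vectors. A hash function may select each coordinate by its index and value, and may combine the selected coordinates arbitrarily. Suppose pairs of cosine at least $S+\eps$ must collide more often than pairs of cosine at most $S$, by a margin $\eps^2$. For fixed $S\in(0,1)$ and sufficiently high dimension, reading
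$\exp((\gamma(S)+o(1))/\sqrt\eps)$
coordinates on average is necessary and sufficient, for an explicit constant $\gamma(S)$. If data points and queries may use different hash functions, $O(\eps^{-10})$ coordinates suffice. We also extend the sparsity lower bound for Johnson--Lindenstrauss matrices to nonlinear maps. If a map from the unit sphere of $\R^d$ to $\R^m$ preserves inner products to within $\eps$, with a sufficiently small failure probability $\delta\ge1/d$, then each nonzero feeds $\Omega(\eps^{-1}\log(1/\delta)/\log m)$ outputs on average, even on inputs with $\exp(c/\sqrt\eps)$ nonzeros of equal magnitude.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An LSH index~\cite{IM} places each data point in a bucket named by $m$ hash values. For cosine similarity, the standard hash value is the sign of a Gaussian projection (SRP)~\cite{Charikar}. Every value reads the whole input, so a hashcode costs $O(md)$ operations in dimension $d$.

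Verma and Pratap~\cite{VP} lower this cost to $O(d)$ with a count sketch, in which each hash value reads about $d/m$ coordinates. Their guarantee is asymptotic and concerns vectors whose coordinates have comparable size. They remark that vectors with dominant coordinates can be treated separately. Such a treatment would make the hash nonlinear, with large coordinates read by many hash values and small ones by few. However, a coordinate may be large in a data point and small in a query, so the two treatments have to be compatible. This raises the question behind the whole approach: \emph{how few coordinates can a hash value read if its collision probability has to follow the cosine on all inputs?}

We answer this question. Call a hash family \emph{$k$-sparse} if it selects each coordinate by its index and value, selects at most $k$ on average, and outputs any function of the selection (Definition~\ref{def:sparse}). Our results are as follows.

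\begin{itemize}
\item \textbf{A sharp threshold.} Fix $S\in(0,1)$ and let $d\ge\exp(\eps^{-2})$. The least $k$ for which a $k$-sparse family separates cosine $S+\eps$ from cosine $S$, with a probability gap of $\eps^2$, satisfies
\[
\log k=\frac{\gamma(S)+o(1)}{\sqrt\eps}\qquad(\eps\to0)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constant is given in Equation~\eqref{eq:gamma}. For example, $\gamma(1/2)\approx5.08$.

\item \textbf{A bound in every dimension.} A $k$-sparse family that matches the collision probabilities of SRP to within $\eps$ has $k=\Omega(\min\{d,e^{c/\sqrt\eps}\})$ (Theorem~\ref{thm:curve}). Thus, reading $o(d)$ coordinates forces a worst-case bias of $\Omega(1/\log^2d)$. The same holds for E2LSH~\cite{Datar} with a fixed bucket width on the unit sphere.

\item \textbf{An exponential gain from asymmetry.} If data points and queries use different hash functions, then $k=O(\eps^{-10})$ separates every $S+\eps$ from $S$ with a gap of $\Omega(\eps)$. Given shared random numbers, $m$ independent values take expected time $O(\nnz(\x)+m\eps^{-10})$ (Theorem~\ref{thm:asym}).

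\item \textbf{Nonlinear embeddings.} The Nelson--Nguyen lower bound for sparse linear maps~\cite{NN} extends to nonlinear maps, with $\log m$ in the denominator. It holds for small failure probabilities $\delta\ge1/d$, on inputs with up to $e^{c/\sqrt\eps}$ nonzeros of equal magnitude. A weaker bound survives arbitrary post-processing of the sketch (Theorem~\ref{thm:embed}).
\end{itemize}

The reason for the threshold is the following. A sparse hash can afford to read a coordinate of magnitude $t$ only with probability about $kt^2$. In effect, it then sees each coordinate through a window of log-magnitudes of length $W=\frac12\log k$. A function supported on such a window loses a fraction of order $1/W^2$ of its correlation under a unit shift. Hence, the hash underestimates similarity that comes from coordinates of unequal magnitudes. An asymmetric hash can slide a narrow window inside a wide one, and its correlation then stays constant.

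Our lower bounds hold in the stated models of sparsity. They are not time lower bounds for arbitrary algorithms.

\section{Related work}

\paragraph{\textbf{Fast LSH for real vectors:}}
Besides count sketches~\cite{VP}, uniform coordinate sampling has been used to obtain sparse hash functions~\cite{Tan}. Both are covered by our model, as is the higher order count sketch hash of~\cite{VP}. A different line of work uses fast Hadamard transforms~\cite{DKS,KN26,Smola}. There every hash value reads all coordinates, so our bounds on $k$ do not restrict the running time. Theorem~\ref{thm:embed}(b) addresses a sparse sketch followed by such a transform. Table~\ref{tab:compare} compares the guarantees.

\paragraph{\textbf{Coordinated sampling:}}
For Jaccard similarity and its weighted version, one sampled coordinate gives the exact collision probability, and long hashcodes can be computed quickly~\cite{FSS,Dart}. We borrow from~\cite{Dart} the use of a shared Poisson process to generate many independent samples in one pass. Sampling by squared magnitude also gives fast inner product sketches~\cite{Daliri}. Their estimator divides by a quantity that depends on both vectors, so it is not a collision probability.

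\paragraph{\textbf{Lower bounds:}}
Noise operators have been used to bound the exponent of LSH~\cite{MNP,OWZ}. We use them between vectors whose coordinates have different scales. For linear Johnson--Lindenstrauss maps, $O(\eps^{-1}\log(1/\delta))$ nonzeros per column suffice~\cite{KN}, and nearly as many are necessary~\cite{NN,Hogsgaard}. The last step of Theorem~\ref{thm:embed}(a) adapts the signature argument of these two lower bounds. That near-isometries can rotate slowly across scales, and only slowly, goes back to John~\cite{John}; see also~\cite{Kalton,MMMR}. The weights in our construction resemble the embezzling states of van Dam and Hayden~\cite{vDH}.

\paragraph{\textbf{Asymmetric hashing:}}
Asymmetry has been used to shorten binary codes~\cite{Power} and for inner product search~\cite{SL}. It is not needed for the existence of an LSH on normalized vectors~\cite{NS}. Our results show that it nevertheless changes the achievable sparsity exponentially.

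\begin{table}[h]
\centering
\caption{Computing $m$ hash values of a unit vector $\x$. Here $\kappa_0(\rho)=1-\arccos(\rho)/\pi$, and $\beta\in(0,1)$ is fixed. Our times are in expectation, given shared random numbers.}
\label{tab:compare}
\resizebox{\textwidth}{!}{
\begin{tabular}{lll}
\toprule
Family & Time & Collision probability at cosine $\rho$\\
\midrule
SRP~\cite{Charikar} & $O(m\nnz(\x))$ & $\kappa_0(\rho)$, all inputs\\
Count sketch SRP~\cite{VP} & $O(\nnz(\x)+m)$ & $\kappa_0(\rho)+o(1)$, well-spread inputs\\
Theorem~\ref{thm:upper}, symmetric & $O(\nnz(\x))+m\,e^{O(1/\sqrt\eps)}$ & $\kappa_0(\rho)\pm\eps$, all inputs\\
Theorem~\ref{thm:asym}, asymmetric & $O(\nnz(\x))+m\,\eps^{-O(1)}$ & $\kappa_0(\beta\rho)\pm\eps$, all inputs\\
\bottomrule
\end{tabular}}
\end{table}

\section{Notation and Background}

Inputs $\x,\y$ are unit vectors in $\R^d$, and $\nnz(\x)$ counts nonzero coordinates. A vector is \emph{$N$-flat} if it has $N$ nonzeros, each equal to $\pm N^{-1/2}$. Logarithms are natural. The positive constants $c,C$ may change from line to line. Running times refer to a real RAM with constant-time elementary functions and constant-time access to shared independent random numbers. We do not count the space of these numbers.

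\subsection{Sparse hash families}

\begin{definition}[LSH~\cite{IM}]
A distribution over functions $h$ from the unit sphere to a countable set is $(S_1,S_2,p_1,p_2)$-sensitive if $\Pr[h(\x)=h(\y)]$ is at least $p_1$ whenever $\ip\x\y\ge S_1$, and at most $p_2$ whenever $\ip\x\y\le S_2$. An \emph{asymmetric} family is a distribution over pairs $(h,h')$, and a collision then means $h(\x)=h'(\y)$. Families are symmetric unless stated otherwise.
\end{definition}

Two jointly Gaussian centered variables of correlation $\rho$ have equal signs with probability $\kappa_0(\rho)=1-\arccos(\rho)/\pi$. This is the collision probability of SRP~\cite{Charikar}.

\begin{definition}[Sparse family]\label{def:sparse}
Let $k\ge1$. A family is \emph{$k$-sparse} if each $h$ comes with a set $\mathcal R_h\subseteq[d]\times(\R\setminus\{0\})$ such that:
\begin{itemize}
\item $h(\x)$ is determined by the set $\{(i,x_i):i\in[d]\}\cap\mathcal R_h$ of entries that $h$ \emph{reads};
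\item for every $\x$, this set has expected size at most $k$.
\end{itemize}
An asymmetric family is $k$-sparse if both of its components are.
\end{definition}

\subsection{Poisson processes and product spaces}

We use three standard facts~\cite{LP,LeCam,ES}.
\begin{itemize}
\item[(F1)] The sum of a function $f$ over a Poisson process of intensity $\mu$ has mean $\int f\,d\mu$ and variance $\int f^2d\mu$.
\item[(F2)] Suppose independent trials each produce at most one point of a finite set, with success probabilities $q_l$. The resulting multiset is within total variation distance $\sum_lq_l^2$ of the Poisson process with the same intensity. The distance between two Poisson processes is at most the $\ell_1$ distance of their intensities.
\item[(F3)] A square-integrable function of independent variables is an orthogonal sum of components, one for each subset of the variables. A component depends only on its subset and has mean zero in each variable of the subset. Its \emph{degree} is the size of the subset.
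\end{itemize}

The next lemma is a form of the Fock space representation~\cite[Chapter 18]{LP}. Let $Z$ be finite and let $\mu>0$ be an intensity on $Z$. A \emph{Poisson pair} $(X,Y)$ is formed as follows. Draw a Poisson process on $Z\times Z$ of intensity $\nu$, and give the first components to $X$ and the second to $Y$. Then add independent Poisson processes so that $X$ and $Y$ both have intensity $\mu$. The \emph{matrix} of the pair is $K(z,z')=\nu(z,z')/\sqrt{\mu(z)\mu(z')}$.

\begin{lem}\label{lem:fock}
For every bounded function $f$ on finite multisets in $Z$, there are tensors $f_n\in(\R^Z)^{\otimes n}$, depending only on $f$ and $\mu$, such that every Poisson pair satisfies
\[
\E[f(X)f(Y)]=\sum_{n\ge0}\ip{f_n}{K^{\otimes n}f_n}.
\]
\end{lem}
\begin{proof}
For $v\in\R^Z$, let
$e_v(X)=\exp\big(-\sum_{z\in Z}v(z)\sqrt{\mu(z)}\big)\prod_{z\in X}\big(1+v(z)/\sqrt{\mu(z)}\big)$.
The Poisson generating function gives $\E[e_v(X)e_{v'}(Y)]=\exp\ip v{Kv'}$. The functions $e_v$ span a dense subspace of $L^2$. The case $X=Y$, where $K=I$, shows that $e_v\mapsto(v^{\otimes n}/\sqrt{n!})_n$ extends to an isometry $f\mapsto(f_n)_n$. The claimed identity holds on the span of the $e_v$. It extends by continuity, since $\|K\|\le1$ by Cauchy--Schwarz.
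\end{proof}

\subsection{The constant $\gamma(S)$}

Let $\lambda=\max_{v>0}v/\cosh v=0.6627\ldots$ be the Laplace limit. The function $u^2/(1+\cosh u)$ has maximum $2\lambda^2$, attained at $u_*=2.399\ldots$. Put $s_*=1/\cosh u_*=0.180\ldots$ and
\[
M(s)=\begin{cases}2\lambda^2(1+s),&-1\le s\le s_*,\\ s\arccosh^2(1/s),&s_*\le s\le1.\end{cases}
\]
We define
\begin{equation}\label{eq:gamma}
\gamma(S)=\pi\sqrt{2\big(M(S)+M(-S)\big)}.
\end{equation}
For $x_iy_i\ne0$, write $u_i=\log|x_i/y_i|$. The function $M$ bounds how much of an inner product can come from unequal magnitudes.

\begin{lem}\label{lem:M}
The function $M$ is concave and $2$-Lipschitz, and $0\le M(s)\le2(1-|s|)$. All unit vectors satisfy
$\sum_{i:\,x_iy_i>0}x_iy_iu_i^2\le M(\ip\x\y)$.
\end{lem}
\begin{proof}
The function $\arccosh^2$ is concave, being the inverse of the convex increasing function $\cosh\sqrt{\cdot}$. Hence $g(s)=s\arccosh^2(1/s)$ is concave on $(0,1]$. For $s=1/\cosh u$, we have $g(s)/(1+s)=u^2/(1+\cosh u)$. So the line $2\lambda^2(1+s)$ lies above $g$ and touches it at $s_*$. Thus $M$ is concave and $M\ge g$. Its slopes at $-1$ and $1$ are $2\lambda^2<2$ and $-2$, and $M(\pm1)=0$. This proves the first sentence.

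The weights $q_i=(x_i^2+y_i^2)/2$ sum to one. For $q_i>0$, let $s_i=x_iy_i/q_i$. If $x_iy_i>0$, then $s_i=1/\cosh u_i$ and $x_iy_iu_i^2=q_ig(s_i)$. The sum is therefore at most $\sum_iq_iM(s_i)\le M(\sum_iq_is_i)=M(\ip\x\y)$.
\end{proof}

\section{Sparse Hashcodes for All Inputs}\label{sec:upper}

This section gives one construction and two choices of its parameters. Lemma~\ref{lem:window} computes its collision probability. Theorem~\ref{thm:upper} then treats the symmetric case, and Theorem~\ref{thm:asym} the asymmetric case.

A \emph{window} of length $W$ is a bounded function $w:\R\to\R$, supported in $[0,W]$, with $\int w^2=1$.

\begin{definition}[Windowed SRP]\label{def:window}
For each $i\in[d]$, draw an independent Poisson process $\Pi_i$ of rate $k\ge1$ on $(0,\infty)$. Attach an independent standard Gaussian $g_{i,z}$ to each point $z\in\Pi_i$. Define
\[
\varphi^w_t(z)=\frac{t}{\sqrt{2z}}\;w\!\left(\log\frac{|t|}{\sqrt z}\right),\qquad
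h_w(\x)=\sgn\Big(\sum_{i:\,x_i\ne0}\ \sum_{z\in\Pi_i}g_{i,z}\,\varphi^w_{x_i}(z)\Big),
\]
with $\sgn(0)=1$. Different windows use the same points and Gaussians.
\end{definition}

\begin{lem}\label{lem:window}
Windowed SRP is $k$-sparse, and $m$ independent values can be computed in expected time $O(\nnz(\x)+km)$. Let $w,\tilde w$ be windows of length $W$, bounded by $B$, and put
\[
R(u)=\int w(v+u)\tilde w(v)\,dv,\qquad \tilde\rho=\sum_{i:\,x_iy_i\ne0}x_iy_iR(u_i).
\]
Then
$\big|\Pr[h_w(\x)=h_{\tilde w}(\y)]-\kappa_0(\tilde\rho)\big|\le C(B^2e^{2W}/k)^{1/4}$.
\end{lem}
\begin{proof}
Only points $z\le x_i^2$ contribute. So we may take $\mathcal R_h=\{(i,t):\min\Pi_i\le t^2\}$, and at most $\sum_ikx_i^2=k$ entries are read in expectation. For $m$ copies, use one process of rate $km$ per coordinate and give each point a uniform label in $[m]$. The labels split it into $m$ independent processes of rate $k$. For each nonzero $x_i$, generate points by exponential spacings until $x_i^2$ is passed. This gives the running time.

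The substitution $s=\frac12\log z$ gives $\int\varphi^w_t\varphi^{\tilde w}_{t'}\,dz=tt'R(\log|t/t'|)$ and $\int(\varphi_t^w)^2dz=t^2$. Also $|\varphi_t^w|,|\varphi_t^{\tilde w}|\le Be^W$.

Conditioned on the points, the two sums defining the hash values, divided by $\sqrt k$, are jointly Gaussian. By (F1), their variances and covariance have means $1,1,\tilde\rho$, and each of these three quantities has variance at most $B^2e^{2W}/k$. Let $\zeta$ be their largest deviation from the means. If $\zeta\le1/2$, the conditional correlation is $\tilde\rho+O(\zeta)$. Since $\kappa_0$ is H\"older continuous with exponent $1/2$, the conditional collision probability is $\kappa_0(\tilde\rho)+O(\sqrt\zeta)$. This is trivially true for $\zeta>1/2$ as well. Finally, $\E\sqrt\zeta\le(\E\zeta^2)^{1/4}$.
\end{proof}

\subsection{Hashing Using One Window}

\begin{thm}\label{thm:upper}
The following hold in every dimension $d$.
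\begin{itemize}
\item[(a)] Fix $S\in(0,1)$. As $\eps\to0$, there is a $k$-sparse $(S+\eps,S,p_1,p_2)$-sensitive family with $p_1-p_2\ge\eps^2$ and $k=\exp((\gamma(S)+o(1))/\sqrt\eps)$.
\item[(b)] For $0<\eps\le1/2$, there is a $k$-sparse family with $k=\exp(O(1/\sqrt\eps))$ whose collision probability is within $\eps$ of $\kappa_0(\ip\x\y)$ for all $\x,\y$.
\end{itemize}
In both cases, $m$ independent values take expected time $O(\nnz(\x)+km)$.
\end{thm}
\begin{proof}
Take $w(v)=\tilde w(v)=\sqrt{2/W}\sin(\pi v/W)$ on $[0,W]$, and put $\eta=\pi^2/(2W^2)$. Then
\[
0\le1-R(u)=\tfrac12\|w(\cdot+u)-w\|_2^2\le\tfrac12u^2\|w'\|_2^2=\eta u^2.
\]
Let $\rho=\ip\x\y$. Lemma~\ref{lem:M}, applied to $(\x,\y)$ and to $(\x,-\y)$, gives
\begin{equation}\label{eq:distort}
\rho-\eta M(\rho)\le\tilde\rho\le\rho+\eta M(-\rho).
\end{equation}

For (a), choose $\eta=(\eps-\eps^{3/2})/(M(S)+M(-S))$, so that $2W=(\gamma(S)+o(1))/\sqrt\eps$. Both bounds in~\eqref{eq:distort} increase with $\rho$ once $\eta<1/2$. Hence $\tilde\rho$ for a near pair exceeds $\tilde\rho$ for a far pair by at least
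\[
\eps-\eta M(S+\eps)-\eta M(-S)=\eps^{3/2}-O(\eps^2).
\]
Take $k=C\eps^{-8}e^{2W}$, so that the error in Lemma~\ref{lem:window} is at most $\eps^2$. Since $\kappa_0'\ge1/\pi$, the gap is at least $\eps^2$ for small $\eps$.

For (b), choose $\eta=\eps/2$. Then $|\tilde\rho-\rho|\le\eps(1-|\rho|)$. Every $s$ between $\rho$ and $\tilde\rho$ has $1-s^2\ge(1-|\rho|)/2$, so $|\kappa_0(\tilde\rho)-\kappa_0(\rho)|\le\sqrt2\,\eps/\pi<\eps/2$. Now take $k=C\eps^{-4}e^{2W}$.
\end{proof}

\subsection{Hashing Using Two Windows}

With two windows, $R$ can be constant on a long interval. The cosine is then multiplied by a known factor, which does not affect the order of similarities.

\begin{thm}\label{thm:asym}
Fix $\beta\in(0,1)$. For $0<\eps\le1/2$ and every $d$, there is a $k$-sparse asymmetric family with $k=O_\beta(\eps^{-4-4/(1-\beta^2)})$ such that
\[
\big|\Pr[h(\x)=h'(\y)]-\kappa_0(\beta\ip\x\y)\big|\le\eps\qquad\text{for all }\x,\y.
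\]
In particular, a single asymmetric family with $k=O(\eps^{-10})$ is $(S+\eps,S,p_1,p_2)$-sensitive with $p_1-p_2\ge\eps/10$ for every $S\in[-1,1-\eps]$. Computing $m$ independent values takes expected time $O(\nnz(\x)+km)$.
\end{thm}
\begin{proof}
Let $A=\log(C_\beta/\eps)$ and $W=2A/(1-\beta^2)$. Let $w$ and $\tilde w$ be the normalized indicators of $[A,W-A]$ and $[0,W]$. Then $0\le R\le\sqrt{(W-2A)/W}=\beta$, and $R(u)=\beta$ for $|u|\le A$. Therefore
\[
|\tilde\rho-\beta\ip\x\y|\le\sum_{|u_i|>A}|x_iy_i|=\sum_{|u_i|>A}\frac{x_i^2+y_i^2}{2\cosh u_i}\le\frac1{\cosh A}.
\]
Both $\tilde\rho$ and $\beta\ip\x\y$ lie in $[-\beta,\beta]$, where $\kappa_0$ is Lipschitz. For large $C_\beta$, Lemma~\ref{lem:window} with $k=O_\beta(\eps^{-4}e^{2W})$ proves the first claim. For the second, take $\beta=1/2$ and accuracy $\eps/40$. The gap is at least $\eps/(2\pi)-\eps/20\ge\eps/10$.
\end{proof}

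\section{Limits of Sparse Hashcodes}

We first show that the constant $\gamma(S)$ cannot be improved (Theorem~\ref{thm:lower}). A second argument gives weaker constants but needs no lower bound on the dimension (Theorem~\ref{thm:curve}). We then apply that argument to real-valued embeddings (Theorem~\ref{thm:embed}).

\subsection{Lower Bound for a Single Threshold}

We construct a near pair that is correlated through unequal magnitudes, and a far pair in which unequal magnitudes contribute negatively. A sparse hash discounts both contributions, so it cannot prefer the near pair.

\begin{thm}\label{thm:lower}
Fix $S\in(0,1)$ and let $d\ge\exp(\eps^{-2})$. Every $k$-sparse $(S+\eps,S,p_1,p_2)$-sensitive family satisfies
\[
k\ge(p_1-p_2)\exp\left(\frac{\gamma(S)-o(1)}{\sqrt\eps}\right)\qquad\text{as }\eps\to0,
\]
where the $o(1)$ term depends only on $S$ and $\eps$.
\end{thm}
\begin{proof}
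Fix $0<D<M(S)+M(-S)$ and put $W=\pi\sqrt{D/(2\eps)}$. It suffices to prove $p_1-p_2\le Cke^{-2W}$ for small $\eps$. Constants in this proof depend on $S$ and $D$.

\medskip\noindent\emph{Step 1: parameters.}
Call a triple $(a,b,u)$ \emph{feasible} if $|a|+|b|\cosh u<1$. Put $\theta_1=S+\eps+\eps^{3/2}$ and $\theta_2=S-\eps^{3/2}$. We use the triples
\[
\text{near: }(\theta_1-b_1,\ b_1,\ u_1),\qquad\text{far: }(\theta_2+b_2,\ -b_2,\ u_2).
\]
For a small fixed $\xi>0$, set $u_2=u_*$ and $b_2=(1-\xi)(1-S)/(1+\cosh u_*)$. The near triple depends on $S$.
\begin{itemize}
\item If $S\ge s_*$, set $b_1=\theta_1$. Let $u_1$ be a fixed rational multiple of $u_*$ slightly smaller than $\arccosh(1/S)$.
\item If $S<s_*$, set $u_1=u_*$ and $b_1=(1-\xi)(1+S)/(1+\cosh u_*)$. Then $b_1>\theta_1$ for small $\xi$ and $\eps$.
\end{itemize}
For small $\eps$, both triples are feasible with a slack independent of $\eps$. By the definition of $M$, we can arrange that $b_1u_1^2+b_2u_2^2$ has a limit larger than $D$.

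For $r=1,2$, let $c_r=\cos(\pi/(W/u_r+2))$. Since $1-c_r=(1+o(1))\eps u_r^2/D$, for small $\eps$ we have
\begin{equation}\label{eq:key}
b_1(1-c_1)+b_2(1-c_2)\ge\theta_1-\theta_2.
\end{equation}

\noindent\emph{Step 2: a random pair for each triple.}
Fix $\Delta>0$ such that $u_1$ and $u_2$ are integer multiples of $\Delta$. For $j=1,\dots,J$, where $J=\lceil\eps^{-7/4}\rceil$, define
\[
n_j=\lceil e^{4W+2j\Delta}\rceil,\qquad t_j=(Jn_j)^{-1/2}.
\]
Each vector will have exactly $n_j$ coordinates of magnitude $t_j$, and hence norm one. Given $(a,b,u)$, form a list of pairs of numbers, called \emph{slots}:
\begin{itemize}
\item $\lfloor|a|n_j\rfloor$ slots $(t_j,\sgn(a)t_j)$ for each $j$;
\item $\lfloor\frac{|b|}2\sqrt{n_jn_{j'}}\rfloor$ slots $(t_j,\sgn(b)t_{j'})$ for each ordered pair with $|j-j'|=u/\Delta$;
\item slots $(t_j,0)$ and $(0,t_j)$, until magnitude $t_j$ occurs $n_j$ times in each component.
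\end{itemize}
This is possible because the first two kinds use magnitude $t_j$ at most $(|a|+|b|\cosh u+o(1))n_j$ times in each component.

Give every slot an independent uniform index $i\in[d]$ and an independent uniform sign. Let $(x_i,y_i)$ be the slot multiplied by its sign, and set all other coordinates to zero. There are $\exp(O(\eps^{-7/4}))$ slots, so the indices are distinct except with probability at most $e^{-2W}$. When they are distinct, $\x$ and $\y$ are unit vectors and
\[
\ip\x\y=a+b+O(1/J+e^{-4W})=a+b+O(\eps^{7/4}).
\]
This is at least $S+\eps$ for the near triple and at most $S$ for the far triple.

\medskip\noindent\emph{Step 3: each index is read in a short window.}
Fix $h$. Let $I_j$ be the set of $i$ such that $(i,t_j)$ or $(i,-t_j)$ lies in $\mathcal R_h$. Put $q_j=|I_j|/d$ and $k_h=\sum_jn_jq_j$. Conditioned on distinctness, each slot still has a uniform index and sign. So sparsity gives $\E k_h\le2k$. Define
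\[
I_j'=I_j\setminus\bigcup_{j'\ge j+W/\Delta}I_{j'},\qquad Z=\{(j,i,\sigma):i\in I'_j,\ \sigma=\pm1\}.
\]
For each $i$, the set $\{j\Delta:i\in I_j'\}$ has diameter less than $W$. The probability that $\x$ has, for some $j$, an entry of magnitude $t_j$ at an index in $I_j\setminus I_j'$ is at most
\[
\sum_{j'}q_{j'}\sum_{j\le j'-W/\Delta}n_j\le Ck_he^{-2W}.
\]
The same bound holds for $\y$.

Let $X$ be the multiset of $(j,i,\sigma)\in Z$ for which a slot sets $x_i=\sigma t_j$, and define $Y$ likewise. Outside the exceptional events above, $X$ determines what $h$ reads of $\x$. Thus $h(\x)=\tilde h(X)$ and $h(\y)=\tilde h(Y)$, for one function $\tilde h$ that serves both triples. Extend $\tilde h$ arbitrarily to all finite multisets.

\medskip\noindent\emph{Step 4: Poisson approximation.}
A slot contributes to $X$ or $Y$ with probability at most $2\max_jq_j\le2k_he^{-4W}$, and these probabilities sum to at most $2k_h$. By (F2), replacing the contributions of the slots by a Poisson process costs at most
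\[
\min\{1,4k_h^2e^{-4W}\}\le2k_he^{-2W}
\]
in total variation. Removing the floors from the slot counts changes the intensity by at most $C\sum_jq_j\le Ck_he^{-4W}$. After these changes, $(X,Y)$ is a Poisson pair with $\mu(j,i,\sigma)=n_j/(2d)$, for either triple.

Let $\Phi$ be the permutation matrix on $Z$ that negates $\sigma$. Let $T_r$ be one half of the adjacency matrix of the graph on $Z$ that joins $(j,i,\sigma)$ to $(j\pm u_r/\Delta,i,\sigma)$. The matrices of the two Poisson pairs are
\[
K_1=(b_1-\theta_1)\Phi+b_1T_1,\qquad K_2=(\theta_2+b_2)I+b_2T_2\Phi.
\]
By Step 3, the graph of $T_r$ is a disjoint union of paths with at most $W/u_r+1$ vertices. A path with $\ell$ vertices has adjacency norm $2\cos(\pi/(\ell+1))$. Hence $\|T_r\|\le c_r$. Moreover, $T_r$ commutes with $\Phi$.

\medskip\noindent\emph{Step 5: the far pair collides at least as often.}
We claim that $K_1^{\otimes n}\preceq K_2^{\otimes n}$ for every $n$.

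If $S\ge s_*$, then $b_1=\theta_1$ and $\|K_1\|\le\theta_1c_1$. By~\eqref{eq:key},
\[
K_2\succeq\big(\theta_2+b_2(1-c_2)\big)I\succeq\theta_1c_1I.
\]
Hence $K_1^{\otimes n}\preceq(\theta_1c_1)^nI\preceq K_2^{\otimes n}$.

If $S<s_*$, then $T_1=T_2$, and we can diagonalize $T_1$ and $\Phi$ together. Consider a common eigenvector, on which $I+T_1\Phi$ has eigenvalue $z\in[1-c_1,2]$. The eigenvalue of $K_1$ has absolute value $|b_1z-\theta_1|$, and that of $K_2$ is $\theta_2+b_2z$. Equation~\eqref{eq:key} gives $\theta_1-b_1z\le\theta_2+b_2z$. Also $b_1z-\theta_1\le\theta_2+b_2z$, because
\[
2(b_1-b_2)\le\frac{4S}{1+\cosh u_*}\le\theta_1+\theta_2.
\]
So each eigenvalue of $K_2$ dominates the absolute value of the corresponding eigenvalue of $K_1$, and the claim follows.

Apply Lemma~\ref{lem:fock} to the indicator of each value of $\tilde h$, and sum over the values. The near Poisson pair collides with probability at most that of the far Poisson pair. Adding the errors of Steps 2--4 and averaging over $h$ gives $p_1-p_2\le Cke^{-2W}$.
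\end{proof}

\begin{remark}
All vectors in the proof have the same multiset of magnitudes. The theorem therefore remains true if the hash function is told this multiset, and with it the number of nonzeros and every $\ell_p$ norm, before it chooses what to read.
\end{remark}

\subsection{Lower Bound in Every Dimension}\label{sec:curve}

\begin{definition}
A function $\kappa$ on $[-\frac12,\frac12]$ is \emph{admissible} if $\alpha\le\kappa'\le1/\alpha$ for some $\alpha\in(0,1]$. In the rest of this section, constants depend only on $\alpha$.
\end{definition}

The identity, the curves $\kappa_0(\beta\rho)$ for $0<\beta\le1$, and the collision probability of E2LSH on the unit sphere with a fixed bucket width are all admissible.

Let $N=2^L\le d$. We keep only the first $N\lfloor d/N\rfloor\ge d/2$ coordinates, which affects only constants, and so assume that $N$ divides $d$. For $0\le j\le L$, split $[d]$ into $2^j$ equal consecutive blocks. Let $\mathcal D_j$ be the law of the $2^j$-flat vector that \emph{picks} one uniform index and one uniform sign in each block, independently.

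Let $F$ map the sphere into a Hilbert space, with $\|F\|\le2$. Define its \emph{columns at level $j$} by
\[
v_j(i)=2^{j/2}\,\E_{\x\sim\mathcal D_j}[\sgn(x_i)F(\x)\mid x_i\ne0].
\]
For systems of columns, write $\ip v{v'}=\frac1d\sum_i\ip{v(i)}{v'(i)}$. The function $\sum_ix_iv_j(i)$ is the orthogonal projection of $F$ onto the linear functions in $L^2(\mathcal D_j)$, and its norm is $\|v_j\|$. In particular, $\|v_j\|\le2$ and $\|v_j(i)\|\le2^{1+j/2}$.

The next lemma says that an accurate map must use correlated columns for large and for small coordinates.

\begin{lem}\label{lem:rigid}
Let $\kappa$ be admissible and $0<\eps\le1$. Let $F$ be random, with $\|F\|\le2$, and suppose that $|\E\ip{F(\x)}{F(\y)}-\kappa(\ip\x\y)|\le\eps$ whenever $|\ip\x\y|\le\frac12$. There are constants $j_0\ge1$ and $c>0$ such that
\[
\E\ip{v_{j_0}}{v_L}\ge\alpha/4\qquad\text{whenever }j_0\le L\le c/\sqrt\eps.
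\]
\end{lem}
\begin{proof}
Let $0<\rho\le1/4$. We draw $\x\sim\mathcal D_j$ given $\y$ in two ways, independently across blocks.
\begin{itemize}
\item If $\y\sim\mathcal D_j$, each block copies the pick of $\y$ with probability $\rho$.
\item If $\y\sim\mathcal D_{j+1}$, each block copies, with probability $\sqrt2\rho$, a uniformly chosen one of the two picks of $\y$ inside it.
\end{itemize}
A block that does not copy makes a fresh pick. Let $Q_{j,j}$ and $Q_{j,j+1}$ be the means of $\ip{F(\x)}{F(\y)}$ under these couplings, for fixed $F$.

In both couplings, $\ip\x\y$ has mean $\rho$. It is a sum of $2^j$ independent terms bounded by $2^{-j}$, so its variance is at most $2^{-j}$. The hypothesis implies $|\kappa|\le5$. The Lipschitz bound on $\kappa$ and Chebyshev's inequality now give
\begin{equation}\label{eq:Q}
|\E Q_{j,j}-\kappa(\rho)|,\ |\E Q_{j,j+1}-\kappa(\rho)|\le\eps_j:=\eps+C2^{-j/2}.
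\end{equation}
The same holds for $(\x,-\y)$, with $\kappa(-\rho)$.

Use (F3), with the picks as variables, to split $F$ by degree and by parity under $\x\mapsto-\x$. The odd part of degree one is the linear part. Conditional expectation in the first coupling multiplies degree $n$ by $\rho^n$.

Let $T$ be conditional expectation given $\y$ in the second coupling. It acts block by block. It sends a mean-zero function $f$ of one pick to $\rho(f(\omega)+f(\omega'))/\sqrt2$, where $\omega,\omega'$ are the two picks of $\y$ in the block. This image has mean zero, degree one, and norm at most $\rho\|f\|$. Different sets of blocks have orthogonal images. So $T$ preserves degree and parity, and has norm at most $\rho^n$ on degree $n$. On linear functions it is given by $\E[\x\mid\y]=\rho\y$.

Let $G,G'$ be corresponding parts of degree $n$ at levels $j$ and $j+1$. Their contribution to $Q_{j,j}+Q_{j+1,j+1}-2Q_{j,j+1}$ is
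\[
\rho^n\|G\|^2+\rho^n\|G'\|^2-2\ip{TG}{G'}\ge0.
\]
The linear parts contribute exactly $\rho\|v_j-v_{j+1}\|^2$. With $\rho=1/4$, Equation~\eqref{eq:Q} gives $\E\|v_j-v_{j+1}\|^2\le16\eps_j$. By the triangle inequality,
\begin{equation}\label{eq:chain}
\big(\E\|v_{j_0}-v_L\|^2\big)^{1/2}\le4L\sqrt\eps+C2^{-j_0/4}.
\end{equation}

In the first coupling, the mean of $\ip{F(\x)}{F(\y)-F(-\y)}$ involves only the odd parts. It is therefore at most $2\rho\|v_j\|^2+8\rho^2$. By~\eqref{eq:Q}, its expectation is at least $2\alpha\rho-2\eps_j$. Taking $\rho=\alpha/16$ yields
\[
\E\|v_{j_0}\|^2\ge3\alpha/4-16\eps_{j_0}/\alpha.
\]
The range of $L$ forces $\eps\le c^2$. Choose $j_0$ large and $c$ small, so that this lower bound is at least $\alpha/2$ and the right side of~\eqref{eq:chain} is at most $\alpha/8$. Cauchy--Schwarz and $\|v_{j_0}\|\le2$ complete the proof.
\end{proof}

\begin{thm}\label{thm:curve}
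Let $\kappa$ be admissible. Suppose a hash family has collision probability within $\eps$ of $\kappa(\ip\x\y)$ whenever $|\ip\x\y|\le\frac12$.
\begin{itemize}
\item[(a)] If it is $k$-sparse, then $k\ge c\min\{d,e^{c/\sqrt\eps}\}$.
\item[(b)] Suppose it is evaluated by a procedure that is given $|x_1|,\dots,|x_d|$ and adaptively queries signs, at most $k\ge1$ in expectation on every input. Then $k\ge c\min\{\sqrt d,e^{c/\sqrt\eps}\}$.
\end{itemize}
\end{thm}
\begin{proof}
Let $F(\x)$ be the standard basis vector indexed by $h(\x)$. Take the largest $L$ with $N=2^L\le d$ and $L\le c/\sqrt\eps$. If $L<j_0$, both claims follow from $k\ge1$. Otherwise, Lemma~\ref{lem:rigid} applies, and $\|v_{j_0}(i)\|\le C$ for all $i$.

For (a), let $I$ be the set of $i$ for which $(i,N^{-1/2})$ or $(i,-N^{-1/2})$ lies in $\mathcal R_h$. Sparsity gives $\E|I|/d\le2k/N$. Since $v_L(i)=0$ outside $I$,
\[
\alpha/4\le\E\ip{v_{j_0}}{v_L}\le C\,\E\sqrt{|I|/d}\le C\sqrt{k/N}.
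\]

For (b), let $q$ be the probability that negating a uniformly chosen nonzero of $\x\sim\mathcal D_L$ changes the hash value. Such a sign must be queried, so $q\le k/N$. The definition of $v_L$ gives $\E\frac1d\sum_i\|v_L(i)\|\le\sqrt N\,q$. Therefore $\alpha/4\le Ck/\sqrt N$.
\end{proof}

In particular, the curve $\kappa_0(\beta\rho)$ needs $k\ge c\min\{d,e^{c/\sqrt\eps}\}$ in the symmetric case, while Theorem~\ref{thm:asym} attains the same curve with $k=\eps^{-O(1)}$.

\subsection{Lower Bound for Nonlinear Embeddings}

Let $F$ be a random map from the unit sphere to $\R^m$, with $m\ge2$. We consider two measures of its cost on $N$-flat vectors.

\begin{definition}
The map has \emph{fan-out} $s$ if there are sets $\Gamma_i\subseteq[m]$, with $\E\frac1d\sum_i|\Gamma_i|\le s$, such that negating $x_i$ in an $N$-flat vector changes only outputs in $\Gamma_i$. It \emph{uses $\Lambda$ labels} if there is a labelling $\ell:[d]\to[\Lambda]$ such that, on $N$-flat vectors, $F(\x)$ is determined by the multiset $\{(\ell(i),\sgn x_i):x_i\ne0\}$. The sets and the labelling may depend on the randomness of $F$.
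\end{definition}

A matrix with $s$ nonzeros per column has fan-out $s$, also after any entrywise discretization. Labels describe sketches with arbitrary post-processing. If each nonzero adds $b$-bit increments to $s$ out of $K$ counters, according to its index and value, then $\log\Lambda=O(s(b+\log K))$.

\begin{thm}\label{thm:embed}
Let $\kappa$ be admissible. Suppose $\Pr[\|F(\x)\|>2]\le\delta$ for all $\x$, and
\[
\Pr\big[|\ip{F(\x)}{F(\y)}-\kappa(\ip\x\y)|>\eps\big]\le\delta\qquad\text{whenever }|\ip\x\y|\le\tfrac12.
\]
Let $N$ be a power of two with $C\le N\le e^{c/\sqrt\eps}$, and assume $1/d\le\delta\le(\eps/(mN))^C$. Then the following hold on $N$-flat vectors.
\begin{itemize}
\item[(a)] If $F$ has fan-out $s$, then $s\ge c\,\eps^{-1}\log(1/\delta)/\log m$.
\item[(b)] If $F$ uses $\Lambda$ labels, then $\log\Lambda\ge c\log(1/\delta)$.
\end{itemize}
\end{thm}
\begin{proof}
The range of $N$ lets us assume that $\eps$ is below any given constant. Let $\bar F(\x)=F(\x)$ when $\|F(\x)\|\le2$, and $\bar F(\x)=0$ otherwise. Then $\bar F$ satisfies Lemma~\ref{lem:rigid} with error $\eps+C\delta\le2\eps$. Let $v=v_{j_0}$ and $v_L$ be its columns, and put $n=2^{j_0}$. Thus $\E\ip v{v_L}\ge\alpha/4$.

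We first show that $v$ has almost no mean on the classes of a coarse partition. Take any partition of $[d]$ into at most $P$ classes, which may depend on $F$. Let $\bar v$ be obtained by averaging $v$ within classes. We claim that
\begin{equation}\label{eq:coarse}
\E\|\bar v\|^2\le\eps+C\sqrt{P^n\delta}.
\end{equation}
Refine the partition by the $n$ blocks of level $j_0$, which can only increase $\|\bar v\|$. Let $\mathcal G$ record the class and the sign of each pick of $\x\sim\mathcal D_{j_0}$. It takes at most $(2P)^n$ values. Draw $\y$ as a conditionally independent copy of $\x$ given $\mathcal G$. For fixed $F$,
\[
\E_{\x,\y}\ip{\bar F(\x)}{\bar F(\y)-\bar F(-\y)}
=2\big\|\E_{\x}[\bar F^{\mathrm{odd}}\mid\mathcal G]\big\|_{L^2}^2\ge2\|\bar v\|^2.
\]
The inequality holds because $\sum_ix_i\bar v(i)$ is odd, is determined by $\mathcal G$, has norm $\|\bar v\|$, and has inner product $\|\bar v\|^2$ with $\bar F$.

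The integrand on the left is at most $8$. It is at most $2\eps$ unless the supports of $\x$ and $\y$ meet or a guarantee for $F$ fails. For independent $\x,\y$, this exceptional event has probability at most $C(\delta+1/d)\le C\delta$, including the randomness of $F$. The density of our coupling with respect to the independent one has second moment equal to the number of values of $\mathcal G$. Cauchy--Schwarz now proves~\eqref{eq:coarse}.

\medskip\noindent\emph{Proof of (b).}
The column $v_L(i)$ depends only on the label of $i$ and on its block at level $L$. Partition $[d]$ by these two data, so that $P\le N\Lambda$. Then $\alpha/4\le\E\ip{\bar v}{v_L}\le2\E\|\bar v\|$. By~\eqref{eq:coarse}, $(N\Lambda)^n\ge c/\delta$. Since $N\le\delta^{-1/C}$, the claim follows.

\medskip\noindent\emph{Proof of (a).}
Outside $\Gamma_i$, the column $v_L(i)$ receives a contribution only when $F$ is truncated at $\x$ or at the vector with $x_i$ negated. These parts of the columns therefore have mean squared norm at most $CN\delta$, which is negligible. The bound $\E\ip v{v_L}\ge\alpha/4$ then implies
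\[
\E\,\frac1d\sum_i\big\|v(i)|_{\Gamma_i}\big\|^2\ge c.
\]
We have $\|v(i)\|\le C$. By Markov's inequality, with probability at least $c$ over $F$ and a uniform $i$, both $\|v(i)|_{\Gamma_i}\|\ge c$ and $|\Gamma_i|\le Cs$.

Let $t=\lfloor\log(1/\delta)/(2n\log(5m))\rfloor\ge1$. For the indices just described, the $\min\{t,m\}$ entries of $v(i)$ of largest magnitude have norm at least $c\sqrt{\min\{1,t/s\}}$. For every set of $\min\{t,m\}$ outputs, fix a $\frac12$-net, of size at most $5^t$, of the unit vectors supported on that set. For each $i\in[d]$, choose a net vector $\mathbf z_i$ such that $\ip{v(i)}{\mathbf z_i}$ is at least half the norm of these largest entries.

Partition $[d]$ by the value of $\mathbf z_i$, so that $P\le(5m)^t$. Since $\mathbf z_i$ is constant on classes,
\[
\E\|\bar v\|\ge\E\,\frac1d\sum_i\ip{v(i)}{\mathbf z_i}\ge c\sqrt{\min\{1,t/s\}}.
\]
On the other hand, Equation~\eqref{eq:coarse} gives $\E\|\bar v\|^2\le\eps+C\delta^{1/4}\le2\eps$. As $\eps$ is small, $s\ge ct/\eps$.
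\end{proof}

\begin{remark}
For $\kappa(\rho)=\rho$, part (a) is within a factor $O(\log m)$ of the linear maps of~\cite{KN}. An upper limit on $N$ is necessary. By Hoeffding's inequality, $m=O(\eps^{-2}\log(1/\delta))$ signs from Theorem~\ref{thm:upper}(b), scaled by $m^{-1/2}$, satisfy the accuracy hypotheses with $\kappa=2\kappa_0-1$. Their fan-out is at most $km/N$, which is at most one once $N\ge m\,e^{C/\sqrt\eps}$. The asymmetric codes of Theorem~\ref{thm:asym} reach fan-out one already at $N=m\,\eps^{-O(1)}$.
\end{remark}

\section{Conclusion}

Sparse hash functions can be made valid for cosine similarity on all inputs. In high dimension, resolving a difference of $\eps$ at similarity $S$, with a probability gap of $\eps^2$, takes $\exp((\gamma(S)+o(1))/\sqrt\eps)$ coordinates per hash value. Using different functions for data points and queries, which an LSH index permits, reduces this number to a polynomial in $1/\eps$.

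We have not optimized that polynomial or the space used by the random numbers, and we have not evaluated the constructions experimentally. It also remains open whether the factor $1/\eps$ in Theorem~\ref{thm:embed}(a) is necessary under arbitrary post-processing.

\end{document}
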